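# How far homogeneity can go: a sharp rewiring threshold for dense random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-private estimates of the edge density improve when the degrees of the graph are homogeneous. We find the limit of this improvement for uniformly random regular graphs on an even number $n$ of vertices, with density $p$ bounded away from $0$ and $1$. Two such graphs with consecutive degrees can be coupled so that, with high probability, they agree outside a set of $(1+o(1))\big(3n^2/(16p(1-p)\log n)\big)^{1/3}$ vertices, and the constant is optimal. From a version for larger degree gaps we deduce that the $\varepsilon$-node-private minimax error for the density is $\Theta\big(\sqrt{\log(\varepsilon n)}/(\varepsilon^{3/2}n^2)\big)$ when $(\log n)^7/n\le\varepsilon=O(n^{-2/3}\log^{1/3}n)$. For larger $\varepsilon\le1$ we find the exact exponential rate of decay.

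## 1 Differential privacy on regular graphs

For graphs $G,G'$ on $[n]$, the vertex distance $\delta_V(G,G')$ is the least size of a set $S$ with $G-S=G'-S$. A mechanism $G\mapsto\mu_G$ is $\varepsilon$-private if $\mu_G\le e^{\varepsilon\delta_V(G,G')}\mu_{G'}$ for all graphs $G,G'$, that is, if it is $\varepsilon$-Lipschitz from $\delta_V$ to $D_\infty$.

The note [1] estimates the density of $G_{n,p}$ with privacy error of order $\sqrt{\log n}/(\varepsilon n^{3/2})$ by extending a mechanism defined on homogeneous graphs. For a lower bound, it proposes to hide a change in the number of edges in the vertices of largest degree. Both arguments are governed by the fluctuations of the degrees. We ask how much the error can be reduced when these fluctuations are removed altogether. It turns out that the densest and sparsest subgraphs then take over the role of the extreme vertices.

Throughout, $n$ is even and large, $a\in(0,1/2)$ is fixed, and
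$$D=\{d\in\mathbb N: a\le d/(n-1)\le 1-a\}.$$
For $d\in D$ let $\mathbb P_d$ be the uniform law on $d$-regular graphs on $[n]$. Put $p=p_d=d/(n-1)$ and $q=1-p$, and define $p',q'$ from $d'$ in the same way. Logarithms are natural. Positive constants $c,C$ depend only on fixed parameters, and all estimates are uniform in the other parameters.

Set
$$\varphi(s)=\sqrt{s^3\log(n/s)},\qquad \kappa(d,\Delta)=\left(\frac{3n^2\Delta^2}{16pq\log(n/\Delta^2)}\right)^{1/3},\qquad \kappa_1=\left(\frac{3n^2}{4\log n}\right)^{1/3}.$$

**Theorem 1.1.** *Fix $\gamma\in(0,1)$. Let $d$ and $d'=d+\Delta$ belong to $D$, with $1\le\Delta\le\sqrt n/\log^8n$, and let $\kappa=\kappa(d,\Delta)$.*

*(i) Under every coupling of $G\sim\mathbb P_d$ and $G'\sim\mathbb P_{d'}$, we have $\delta_V(G,G')\ge(1-\gamma)\kappa$ with probability $1-o(1)$.*

*(ii) Under some coupling, we have $\delta_V(G,G')\le(1+\gamma)\kappa$ with probability $1-o(1)$.*

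Part (ii) is the main result. We will often use that
$$\lambda\varphi(s)\le\varphi(\lambda s)\le\lambda^{3/2}\varphi(s)\qquad(\lambda\ge1,\ \lambda s\le n/e),\tag{1.1}$$
and that, in the range of the theorem,
$$\varphi(\kappa)=(1+o(1))\frac{n\Delta}{4\sqrt{pq}},\qquad \varphi(\kappa_1)=(1+o(1))\frac n2.\tag{1.2}$$
In that range $k_0\ll\kappa\ll k_1$, where $k_0=\lceil n^{2/3}/\log n\rceil$ and $k_1=\lfloor n/\log^5n\rfloor$.

### 1.1 The minimax rate

With privacy required on all graphs, regular or not, define
$$R=\inf_{\mu\ \varepsilon\text{-private}}\ \max_{d\in D}\ \mathbb E_{G\sim\mathbb P_d,\,\hat p\sim\mu_G}|\hat p-p_d|.$$

**Theorem 1.2.** *(a) If $(\log n)^7/n\le\varepsilon=O(1/\kappa_1)$, then*
$$R=\Theta\left(\frac{\sqrt{\log(\varepsilon n)}}{\varepsilon^{3/2}n^2}\right).$$

*(b) If $\varepsilon\le1$ and $\varepsilon\kappa_1\to\infty$, then $R=n^{-1}\exp\big(-(\tfrac12+o(1))\varepsilon\kappa_1\big)$.*

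*(c) An $\varepsilon$-private mechanism can recover every $d\in D$ exactly with probability $1-o(1)$ if and only if $\varepsilon\gg n^{-2/3}\log^{1/3}n$.*

**Corollary 1.3.** *Suppose that an adversary sees $G\sim\mathbb P_d$ and rewires at most $b$ vertices, where $b$ is known and $n^{2/3}\le b\le n/\log^6n$. The smallest error in $d$ that can be guaranteed with probability $1-o(1)$ for all $d\in D$ is $(1+o(1))\sqrt{8b^3\log(n/b)}/n$.*

We make no claim about running time or about sparse graphs.

**Earlier work.** Versions of the extension lemma and the upper bound of [1] appear in the work of Borgs, Chayes, Smith and Zadik [2]. Sealfon and Ullman [3] obtain error $O(1/(\varepsilon^2n^2))$ on every graph whose degrees are within $1$ of their average, and they show that this is optimal in the worst case over that class. Both rates fall below the spacing $1/(n-1)$ of the densities only when $\varepsilon\gtrsim n^{-1/2}$, and the rate in (a) is smaller than both.

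The lower bounds of [2, 4, 5] concern $G(n,m)$ or $G_{n,p}$ and do not carry over to $\mathbb P_d$, for which we know of no earlier lower bound. Nested couplings of regular graphs of different degrees have been studied [6, 7], but any nested pair is at vertex distance at least $n/2$.

The idea of hiding the change in an extreme part of the graph comes from Section 2 of [1], although we use none of its statements. The function $\varphi$ describes the densest subgraphs of $G_{n,1/2}$ [8]. Our truncated second moment follows the method used for planted submatrices and subgraphs [9], and Section 3 uses the Fourier approach to enumeration of McKay and Wormald [10].

### 1.2 An $\varepsilon^{-3/2}$ upper bound

**Proposition 1.4.** *Theorem 1.1(i) holds, and so do the upper bounds in Theorem 1.2(a) and (b).*

We first need two lemmas. Let $E(S)$ be the number of edges inside $S$, and let $s=|S|$. For a $d$-regular graph $G$ put
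$$Y_S(G)=E(S)-p\binom s2=E(S^c)-p\binom{n-s}2.\tag{1.3}$$
The two expressions agree because $E(S^c)=nd/2-sd+E(S)$.

Define a vector $w^S$, indexed by pairs of vertices, to be $\alpha_0$, $-\alpha_1$ or $\alpha_2$ according as the pair has two, one or no endpoints in $S$, where
$$(\alpha_0,\alpha_1,\alpha_2)=\frac{\big((n-s)(n-s-1),\ (s-1)(n-s-1),\ s(s-1)\big)}{(n-1)(n-2)}.$$
Then $\sum_{v\ne u}w^S_{uv}=0$ for every $u$. Since $\alpha_0+2\alpha_1+\alpha_2=1$, the difference $w^S_{uv}-\mathbf 1\{u,v\in S\}$ has the form $g_u+g_v$. Identifying a graph with its edge indicator vector, we get
$$Y_S(G)=\langle w^S,G\rangle\quad\text{for regular }G.$$
For $s\le k_1$ we also have $\|w^S\|^2=\alpha_0\binom s2=(1+o(1))\binom s2$ and
$$|w^S_{uv}|\le2\omega_u\omega_v,\quad\text{where }\omega_u=1\text{ on }S\text{ and }\omega_u=s/n\text{ off }S.\tag{1.4}$$

Let $\psi(x)=\log(q+pe^x)-px=pqx^2/2+O(|x|^3)$. The first lemma says that these projected statistics have the same exponential moments as they would with independent edges. It is proved in Section 3.1.

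**Lemma 1.5.** *Let $k_0\le k\le k_1$ and $|S|,|S'|\le k$. Let $w=\theta w^S+\theta'w^{S'}$ with $\theta,\theta'=O(\sqrt{(\log n)/k})$. Then for $d\in D$,*
$$\log\mathbb E_{G\sim\mathbb P_d}\,e^{\langle w,G\rangle}=\sum_e\psi(w_e)+o(1).$$

Fix $\gamma\in(0,1/2)$. Our class of homogeneous graphs is
$$H_d=\big\{G\ d\text{-regular}:\ |Y_S(G)|\le(1+\gamma)\sqrt{pq}\,\varphi(\max\{|S|,k_0\})\text{ whenever }|S|\le k_1\big\}.$$

**Lemma 1.6.** *For $d\in D$ we have $\mathbb P_d(H_d)\ge1-\exp(-cn^{2/3})$.*

*Proof.* Let $k=\max\{|S|,k_0\}$ and $\ell=\log(n/k)$, and take $\theta=\pm2\sqrt{\ell/(pqk)}$. Lemma 1.5 gives $\log\mathbb Ee^{\theta Y_S}\le(1+o(1))k\ell$. By Markov's inequality, $S$ violates its condition with probability at most $\exp(-(1+2\gamma-o(1))k\ell)$. There are at most $(en/k)^k=\exp((1+o(1))k\ell)$ sets of size at most $k$. Now sum over $k_0\le k\le k_1$. □

*Proof of Proposition 1.4.* The classes $H_d$ are far apart, in the following sense.

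**Claim 1.7.** *If $G\in H_d$, $G'\in H_{d'}$, $d\ne d'$ and $s=\delta_V(G,G')\le k_1$, then*
$$\frac{n|d-d'|}2\le(1+\gamma+o(1))\big(\sqrt{pq}+\sqrt{p'q'}\big)\varphi(s).$$

*Proof.* Take $S$ of size $s$ with $G-S=G'-S$. By the second expression in (1.3),
$$Y_S(G)-Y_S(G')=\frac{d'-d}{n-1}\binom{n-s}2.$$
This gives the inequality with $\max\{s,k_0\}$ in place of $s$. Since $\varphi(k_0)=o(n)$, we must have $s>k_0$. □

Theorem 1.1(i) follows from the claim, Lemma 1.6, (1.1) and (1.2).

Next define $\rho(x)\in[0,k_1]$ by
$$\varphi(\rho(x))=\min\{(1-\gamma)n|x|/2,\ \varphi(k_1)\}.$$
The claim gives $\delta_V(H_d,H_{d'})\ge\rho(d-d')$. By (1.1), $\rho$ is subadditive, and $\rho(\lambda x)\ge\min\{\lambda^{2/3}\rho(x),k_1\}$ for $\lambda\ge1$.

Following the extension formula of [1], for any graph $G$ and $j\in D$ put
$$u(G,j)=\min_{d\in D}\big[\delta_V(G,H_d)+\rho(j-d)\big],\qquad\mu_G(p_j)\propto e^{-\varepsilon u(G,j)/2}.$$
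The score $u$ is 1-Lipschitz in $G$, so $\mu$ is $\varepsilon$-private. For $G\in H_d$, subadditivity gives $u(G,j)=\rho(j-d)$. Hence the risk under $\mathbb P_d$ is at most
$$\frac1{n-1}\cdot\frac{\sum_{j\in D}|j-d|\,e^{-\varepsilon\rho(j-d)/2}}{\sum_{j\in D}e^{-\varepsilon\rho(j-d)/2}}+e^{-cn^{2/3}}.$$

In case (a), define $\Delta_0>0$ by $\rho(\Delta_0)=1/\varepsilon$. Then $\Delta_0=\Theta(\varphi(1/\varepsilon)/n)$ and $c\le\Delta_0\le\sqrt n$. The denominator is at least $c\Delta_0$. The growth bound on $\rho$ shows that the numerator is at most $C\Delta_0^2+n^2e^{-\varepsilon k_1/2}=O(\Delta_0^2)$. So the risk is $O(\varphi(1/\varepsilon)/n^2)$, as required.

In case (b), we have $\rho(1)\ge(1-2\gamma)\kappa_1$. The denominator is at least $1$, and the numerator is at most $\exp(-(1-2\gamma-o(1))\varepsilon\kappa_1/2)$. The last term is negligible because $\varepsilon\kappa_1=o(n^{2/3})$. Since $\gamma$ is arbitrary, the proof is finished. □

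## 2 The lower bound

Let $\gamma,d,d',\Delta,\kappa$ be as in Theorem 1.1, and put
$$k=\lfloor(1+\gamma)\kappa\rfloor,\quad m=n-k,\quad K=\binom k2,\quad\ell=\log\frac nk,\quad\sigma^2=\frac{pqk^2}2,\quad y=\frac{\Delta}{2(n-1)}\binom m2.$$
Thus $y=(1+o(1))n\Delta/4$. With $\beta=(1+\gamma)^{-3}<1$, equation (1.2) gives
$$\frac{y^2}{2\sigma^2}=(\beta+o(1))k\ell,\qquad\Delta=O\Big(\frac{k^{3/2}\sqrt{\log n}}n\Big).\tag{2.1}$$

We compare two planted models. One has a surplus of about $y$ edges inside a $k$-set $S$, and the other has a deficit of about $y$ edges there.

Let $\Psi(\theta)=\sum_e\psi(\theta w^S_e)$. We have $\Psi'(0)=0$, and $\Psi''(\theta)=(1+o(1))\sigma^2$ for $\theta=o(1)$. Choose $\theta$ with $\Psi'(\theta)=y$, so that
$$\theta=(1+o(1))y/\sigma^2,\qquad\theta^2\sigma^2=(2\beta+o(1))k\ell.\tag{2.2}$$
Choose $\theta'<0$ in the same way, with $p'$ and $-y$ in place of $p$ and $y$. The two models are
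$$\mathbb Q_S(G)\propto e^{\theta Y_S(G)}\,\mathbb P_d(G),\qquad\mathbb Q'_S(G)\propto e^{\theta'Y_S(G)}\,\mathbb P_{d'}(G).$$
Let $\mathbb Q$ and $\mathbb Q'$ be their averages over a uniformly random $k$-set $S$.

For fixed $\lambda$, Lemma 1.5 gives
$$\log\mathbb E_{\mathbb Q_S}e^{\lambda(Y_S-y)/\sigma}=\Psi(\theta+\lambda/\sigma)-\Psi(\theta)-\lambda y/\sigma+o(1)\to\lambda^2/2.$$
The same computation applies to $\mathbb Q'_S$. Therefore
$$\frac{Y_S-y}\sigma\Rightarrow N(0,1)\text{ under }\mathbb Q_S,\qquad\frac{Y_S+y}\sigma\Rightarrow N(0,1)\text{ under }\mathbb Q'_S.\tag{2.3}$$

### 2.1 Hiding the planted set

**Theorem 2.1.** *With the parameters above, $\mathrm{TV}(\mathbb Q,\mathbb P_d)\to0$ and $\mathrm{TV}(\mathbb Q',\mathbb P_{d'})\to0$.*

*Proof.* We treat $\mathbb Q$. For $\mathbb Q'$, use $-Y_S$ and $-\theta'$ in place of $Y_S$ and $\theta$. Let $y_+=y+k\log n=(1+o(1))y$ and
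$$L(G)=\mathbb E_S\big[e^{\theta Y_S-\Psi(\theta)}\mathbf 1\{Y_S\le y_+\}\big].$$
By Lemma 1.5 and (2.3), $L$ is within $o(1)$ of $d\mathbb Q/d\mathbb P_d$ in $L^1(\mathbb P_d)$. It is therefore enough to prove $\mathbb EL^2\le1+o(1)$.

Let $S,S'$ be independent uniform $k$-sets, let $J=|S\cap S'|$, and let $\bar j=\mathbb EJ=k^2/n$. Then $\mathbb EL^2=\mathbb E\,\Phi(J)$, where for sets with overlap $j$,
$$\Phi(j)=\mathbb E_{\mathbb P_d}\big[e^{\theta(Y_S+Y_{S'})-2\Psi(\theta)}\mathbf 1\{Y_S,Y_{S'}\le y_+\}\big].$$
For such sets,
$$I(j):=\langle w^S,w^{S'}\rangle=\sum_{e\subset S'}w^S_e=\alpha_0\binom j2-\alpha_1j(k-j)+\alpha_2\binom{k-j}2.$$
This quadratic has leading coefficient $1/2$ and is minimized at
$$j_0=\frac{k(k-1)}{n-2}+\frac{\alpha_0-\alpha_2}2=\bar j+O(1).$$
Its minimum is nonpositive because $\mathbb EI(J)=0$. Hence
$$I(j)\le\tfrac12(j-j_0)^2\le(j-\bar j)^2+O(1).\tag{2.4}$$
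This bound has no term linear in $j-\bar j$, which is the gain from regularity.

*Small overlaps.* For $|x|,|x'|\le\theta$,
$$\psi(x+x')-\psi(x)-\psi(x')=pq\,xx'+\tfrac12\psi'''(0)(x^2x'+xx'^2)+O(\theta^2|xx'|).$$
We sum this with $x=\theta w_e^S$ and $x'=\theta w_e^{S'}$.

Let $\alpha=\alpha_0^2-2\alpha_1^2+\alpha_2^2$. The vector $(w^S_{uv})^2-\alpha\mathbf 1\{u,v\in S\}$ has the form $g_u+g_v$, so it is orthogonal to $w^{S'}$. Thus $\sum_e(w^S_e)^2w_e^{S'}=\alpha I(j)$, and the same holds with $S$ and $S'$ exchanged. By (1.4), $\sum_e|w^S_ew_e^{S'}|\le2(j+3\bar j)^2$. Dropping the indicator and applying Lemma 1.5, we get
$$\log\Phi(j)\le(pq+O(\theta))\theta^2I(j)+O\big(\theta^4(j+3\bar j)^2\big)+o(1)\le\frac{4\ell}k(j-\bar j)^2+o(1).$$
The last step uses (2.4), $pq\theta^2=(4\beta+o(1))\ell/k$ and $\theta^2\bar j=O(k\ell/n)=o(1)$.

Put $Z=(4\ell/k)(J-\bar j)^2\mathbf 1\{J\le k/20\}$. Then $\mathbb EZ\le4\ell\bar j/k\to0$. Let $h(x)=(1+x)\log(1+x)-x$, and recall that $h(x)/x^2$ is decreasing. For $0\le x\le k/20$, the Chernoff bound for the hypergeometric law gives
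$$\mathbb P(|J-\bar j|\ge x)\le2e^{-\bar jh(x/\bar j)}\le2e^{-(20-o(1))\ell x^2/k}.$$
So $\mathbb P(Z\ge x)\le2e^{-4x}$ for all $x\ge0$. Hence $e^Z$ is uniformly integrable and $\mathbb Ee^Z\to1$. The overlaps $j\le k/20$ therefore contribute at most $1+o(1)$.

*Large overlaps.* Let $j=\eta k$ with $\eta>1/20$, and put $\theta_1=\theta/(1+\eta^2)$. On the event in the definition of $\Phi$,
$$\theta(Y_S+Y_{S'})\le2(\theta-\theta_1)y_++\theta_1(Y_S+Y_{S'}).$$
By the first inequality in (2.4), $\|w^S+w^{S'}\|^2\le(1+\eta^2)k^2$. Lemma 1.5 and (2.2) now give
$$\begin{aligned}\log\Phi(j)&\le2(\theta-\theta_1)\theta\sigma^2+(1+\eta^2)\theta_1^2\sigma^2-\theta^2\sigma^2+o(k\ell)\\&=\frac{\eta^2}{1+\eta^2}\,\theta^2\sigma^2+o(k\ell)\le(\beta\eta+o(1))k\ell.\end{aligned}$$
On the other hand, $\mathbb P(J=j)\le\binom kj(k/n)^j\le2^ke^{-\eta k\ell}$. Since $\beta<1$ and $\ell\to\infty$, these overlaps contribute $o(1)$. □

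### 2.2 Deleting the planted set

**Theorem 2.2.** *With the parameters above and $S$ fixed, the total variation distance between the laws of $G-S$ under $\mathbb Q_S$ and under $\mathbb Q'_S$ tends to $0$.*

We use two published results.

* **McKay and Wormald [10].** Let $d_1,\dots,d_N$ have even sum and mean $\bar d=\lambda(N-1)$, with $\lambda$ bounded away from $0$ and $1$ and $\max_i|d_i-\bar d|=O(\sqrt N)$. Put $\gamma_2=(N-1)^{-2}\sum_i(d_i-\bar d)^2$. The number of graphs with these degrees is
$$(1+o(1))\sqrt2\,\exp\Big(\frac14-\frac{\gamma_2^2}{4\lambda^2(1-\lambda)^2}\Big)\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom N2}\prod_i\binom{N-1}{d_i}.\tag{2.5}$$

* **Efron [11], integer-valued form.** A vector of independent variables with log-concave mass functions, conditioned to have sum $s$, is stochastically increasing in $s$. Consequently the conditional laws for sums $s$ and $s'$ can be coupled at $\ell_1$-distance $|s-s'|$.

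We also need to count the ways of attaching $S$ to a graph on $S^c$. The proof is in Section 3.2.

**Lemma 2.3.** *Let $k_0\le k\le k_1$, $|S|=k$, $m=n-k$ and $K=\binom k2$. Let $r_1,\dots,r_m,t$ be integers with $\sum_vr_v+2t=kd$. Suppose that all $r_v/k$ and $\bar p=t/K$ are bounded away from $0$ and $1$, and put $\bar q=1-\bar p$. Let $W$ count the choices of sets $N_v\subset S$ of sizes $r_v$, together with a graph $F$ on $S$, such that $\deg_F(u)+|\{v:u\in N_v\}|=d$ for every $u\in S$. Then*
$$W=(1+o(1))\frac{2\,(\bar p^{\bar p}\bar q^{\bar q})^{-K}\prod_v\binom k{r_v}}{(2\pi)^{k/2}\sqrt{2(k-1)\bar p\bar q}\ V^{(k-1)/2}},\qquad V=\sum_v\frac{r_v(k-r_v)}{k(k-1)}+(k-2)\bar p\bar q.$$

*Proof of Theorem 2.2.* For a graph $H$ on $S^c$ with $E(H)$ edges, set
$$r_v=d-\deg_H(v),\qquad z=E(H)-p\binom m2-y=E(H)-p'\binom m2+y.$$
By (1.3), a $d$-regular extension of $H$ has $Y_S=y+z$. It has $t=pK+y+z$ edges inside $S$ and $r_v$ edges from $v$ to $S$. For a $d'$-regular extension, these three quantities are $-y+z$, $t'=p'K-y+z$ and $r_v+\Delta$. In particular, (2.3) says that
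$$z/\sigma\Rightarrow N(0,1)\quad\text{in both models}.\tag{2.6}$$
Also $\sum_vr_v=mr_0-2z$, where $r_0=pk-2y/m=(p+o(1))k$.

*Step 1: a typical set.* Let $\mathcal I$ be the set of integers within $2\sqrt k\log n$ of $r_0$. Call $H$ *good* if $|z|\le k\log n$ and every $r_v$ lies in $\mathcal I$. We show that $H$ is good with probability $1-o(1)$ in both models.

Fix $v,v'\notin S$. Condition on the pair $vv'$, on all pairs avoiding $v$ and $v'$, and on the number of neighbors that each other vertex has in $\{v,v'\}$. This fixes $Y_S$. The vertices with exactly one neighbor in $\{v,v'\}$ are then split uniformly at random into two equal halves, one joined to $v$ and the other to $v'$.

So $r_v-r_{v'}$ is a sum of at most $k$ signs drawn without replacement from a balanced urn. By Hoeffding's inequality and a union bound, all these differences are at most $\sqrt k\log n$ with probability $1-o(1)$. Together with (2.6), this shows that $H$ is good with probability $1-o(1)$.

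*Step 2: the likelihood ratio.* Let $W$ and $W'$ be the numbers of $d$-regular and $d'$-regular extensions of $H$. The two laws of $H$ are proportional to $e^{\theta z}W$ and $e^{\theta'z}W'$. We expand the formula of Lemma 2.3 for good $H$.

Since $t/K=p+O(\sqrt{(\log n)/k})$ and $z^2/K=O(\log^2n)$, the logarithm of $(\bar p^{\bar p}\bar q^{\bar q})^{-K}$ equals an affine function of $z$, minus $z^2/(2Kpq)$, plus $o(1)$.

Put $U=\sum_v(r_v-r_0)^2=O(nk\log^2n)$. Then $V=V_0-U/(k(k-1))+O(\log n)$, where $V_0=\Theta(n)$ does not depend on $H$. Hence
$$-\frac{k-1}2\log\frac V{V_0}=\frac U{2kV_0}+O\Big(\frac{k\log n}n+\frac{\log^4n}k\Big).$$
It follows that, with coefficients independent of $H$ and with $A_2=O(1/(nk))$,
$$\log W=A_0+A_1z-\frac{z^2}{2Kpq}+\sum_v\Big[\log\binom k{r_v}+A_2(r_v-r_0)^2\Big]+o(1).\tag{2.7}$$
The same formula holds for $W'$, with $\binom k{r_v+\Delta}$ and with coefficients $A_0',A_1'$ and $A_2'=O(1/(nk))$. The terms in $z^2$ are identical.

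Let $g(x)$ be the function
$$\sum_{i=1}^\Delta\log\frac{k-x-i+1}{x+i}+(A_2'-A_2)(x-r_0)^2$$
minus its tangent line at $r_0$, and put $\Gamma(r)=\sum_vg(r_v)$. Since $\sum_v r_v$ is affine in $z$, we obtain, uniformly over good $H$,
$$\log\frac{\mathbb Q'_S(G-S=H)}{\mathbb Q_S(G-S=H)}=B_0+B_1z+\Gamma(r)+o(1),\tag{2.8}$$
where $B_0,B_1$ do not depend on $H$. On the convex hull of $\mathcal I$ we have $g''=O(\Delta/k^2)$. By (2.1), $\Gamma$ is therefore Lipschitz on $\mathcal I^m$, for the $\ell_1$-distance, with constant
$$\Lambda=O(\Delta k^{-3/2}\log n)=O(n^{-1}\log^{3/2}n).$$

*Step 3: $\Gamma$ is asymptotically constant.* Take $m$ independent variables on $\mathcal I$, each with mass function proportional to
$$\binom kx\binom{m-1}{d-x}e^{A_2(x-r_0)^2},$$
and let $\nu_z$ be their law conditioned to have sum $mr_0-2z$. The mass function is log-concave, because the second differences of $\log\binom kx$ are at most $-c/k$ and $A_2=o(1/k)$.

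For good $H$ we have $\gamma_2=O((k\log^2n)/n)=o(1)$ in (2.5). Condition on goodness and on $z$. By (2.5) and (2.7), the law of $r$ under $\mathbb Q_S$ is then $(1+o(1))\nu_z$. By (2.8), its law under $\mathbb Q'_S$ is $(1+o(1))e^\Gamma\nu_z/\nu_z(e^\Gamma)$.

Reveal the coordinates of $r\sim\nu_z$ one at a time. By Efron's coupling, the Doob martingale of $\Gamma$ has increments at most $2\Lambda|\mathcal I|$. Moreover,
$$m\Lambda^2|\mathcal I|^2=O\big((k\log^5n)/n\big)=o(1).$$
The Azuma–Hoeffding bound gives $\nu_z\big(e^{\lambda(\Gamma-\nu_z(\Gamma))}\big)\to1$ for each fixed $\lambda$. So $\Gamma-\nu_z(\Gamma)\to0$ in probability in both models. By Efron's coupling again, $\nu_z(\Gamma)$ varies by only $O(\Lambda k\log n)=o(1)$ over $|z|\le k\log n$.

After changing $B_0$, we conclude that the right side of (2.8) is $B_0+B_1z+o(1)$ on a set that has probability $1-o(1)$ in both models.

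*Step 4: the affine term vanishes.* Intersect this set with $\{z/\sigma\in[1,2]\}$. By (2.6), the probabilities of the intersection in the two models have the same positive limit. Their ratio is an average of $e^{B_0+B_1z+o(1)}$, so $B_0+B_1z=o(1)$ at some point of $[\sigma,2\sigma]$. The same holds at some point of $[-2\sigma,-\sigma]$. Therefore $B_0\to0$ and $B_1\sigma\to0$. The likelihood ratio tends to $1$ in probability, which proves the theorem. □

### 2.3 From the coupling to the rates

*Proof of Theorem 1.1(ii).* Choose $S$ uniformly. By Theorem 2.2, we can couple $\mathbb Q_S$ and $\mathbb Q'_S$ so that the two graphs agree off $S$ with probability $1-o(1)$. The resulting marginals are $\mathbb Q$ and $\mathbb Q'$. By Theorem 2.1, they can be changed into $\mathbb P_d$ and $\mathbb P_{d'}$ by modifying the graphs on an event of probability $o(1)$. □

*Proof of Theorem 1.2.* If $\delta_V(G,G')\le k$, then rewiring half of the vertices involved gives a midpoint $G''$ within distance $\lceil k/2\rceil$ of both graphs. For an $\varepsilon$-private $\mu$,
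$$\mathbb E_{\mu_G}|\hat p-p|+\mathbb E_{\mu_{G'}}|\hat p-p'|\ge e^{-\varepsilon\lceil k/2\rceil}\,\mathbb E_{\mu_{G''}}\big[|\hat p-p|+|\hat p-p'|\big].$$
Take $d=n/2$ and average over the coupling of Theorem 1.1(ii). This gives
$$R\ge\Big(\frac12-o(1)\Big)\frac\Delta{n-1}\,e^{-\varepsilon\lceil k/2\rceil}.$$

For (a), take $\Delta=\lceil\varphi(1/\varepsilon)/n\rceil$. This lies in the range of Theorem 1.1 and is $\Theta(\varphi(1/\varepsilon)/n)$, so $k=O(1/\varepsilon)$ by (1.1) and (1.2). For (b), take $\Delta=1$, so that $k=(1+\gamma+o(1))\kappa_1$ with $\gamma$ arbitrary. In both cases the bound matches Proposition 1.4.

For (c), sufficiency follows from (b), applied with $\min\{\varepsilon,1\}$, and Markov's inequality. For necessity, use the midpoint argument with $\Delta=1$ and the zero-one loss. The two error probabilities sum to at least $(1-o(1))e^{-\varepsilon\lceil k/2\rceil}$, which tends to $0$ only if $\varepsilon\kappa_1\to\infty$. □

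*Proof of Corollary 1.3.* Consider the set of $j\in D$ for which $H_j$ is within distance $b$ of the observed graph. It contains $d$ with probability $1-o(1)$. By Claim 1.7, its diameter is at most $(2+2\gamma+o(1))\varphi(2b)/n$. Output the average of its smallest and largest elements.

Conversely, take $d=n/2$ and $\Delta=\lfloor2(1-\gamma)\varphi(2b)/n\rfloor$, which tends to infinity and lies in the range of Theorem 1.1. By (1.1) and (1.2), $\kappa\le(1-\gamma+o(1))^{2/3}\,2b$. So $\mathbb P_d$ and $\mathbb P_{d+\Delta}$ can be coupled within distance $2b$ with probability $1-o(1)$. The adversary samples the other graph from this coupling and moves to a midpoint of the pair. Every estimator then errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ for one of the two degrees.

Finally, $\gamma$ is arbitrary and $\varphi(2b)=(1+o(1))\sqrt{8b^3\log(n/b)}$. □

## 3 The counting lemmas

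For an angle $x$, we write $|x|$ for its distance to $2\pi\mathbb Z$. If $p$ is bounded away from $0$ and $1$, the function $\chi_p(x)=1-p+pe^{ix}$ satisfies
$$|\cos(x/2)|\le|\chi_p(x)|\le e^{-c|x|^2},\qquad(-\log|\chi_p|)''\ge c\ \text{ near }0.\tag{3.1}$$

We use the Brascamp–Lieb inequality [12]. If a probability measure on a convex set has density $e^{-\phi}$ with $\nabla^2\phi\succeq A\succ0$, then $\operatorname{Var}g\le\mathbb E\langle A^{-1}\nabla g,\nabla g\rangle$. Applying this to exponential tilts shows that each linear function $\langle\zeta,x\rangle$ is sub-Gaussian with variance proxy $\langle A^{-1}\zeta,\zeta\rangle$.

### 3.1 Proof of Lemma 1.5

Put $s_u=\sum_vw_{uv}^2$. By (1.4),
$$\sum_u(s_u+s_u^2)=O(k\log^2n)=o(n),\qquad\|w\|_1=O(k^{3/2}\sqrt{\log n}).\tag{3.2}$$
Let $p_e=pe^{w_e}/(q+pe^{w_e})$, and on the torus $(\mathbb R/2\pi\mathbb Z)^n$ define
$$f_w(x)=e^{-id\sum_ux_u}\prod_{u<v}\chi_{p_{uv}}(x_u+x_v).$$
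A graph with independent edges of probabilities $p_e$ is $d$-regular with probability $(2\pi)^{-n}\int f_w$. Since $\sum_ew_e=0$,
$$\mathbb E_{\mathbb P_d}e^{\langle w,G\rangle}=\exp\Big(\sum_e\psi(w_e)\Big)\frac{\int f_w}{\int f_0}.$$
We must show that the ratio of integrals tends to $1$. Both integrands are invariant under $x\mapsto x+\pi\mathbf 1$. Let $B=\{\|x\|_\infty\le C_1(\log n)/\sqrt n\}$ for a large constant $C_1$. The following three steps suffice.

*Step 1: the integral of $|f_w|$ outside $B\cup(B+\pi\mathbf 1)$ is $o(\int_B|f_w|)$.* This includes the case $w=0$.

Sample $x$ with density proportional to $|f_w|$. The cube $\|x\|_\infty\le1/n$ shows that $\int|f_w|\ge e^{-Cn\log n}$. By (3.1), with probability $1-o(1)$,
$$\sum_{u<v}|x_u+x_v|^2\le Cn\log n.$$
In that case some $u_0$ has $\sum_{v\ne u_0}|x_v+x_{u_0}|^2\le C\log n$. We have
$$|2x_{u_0}|\le|x_u+x_v|+|x_u+x_{u_0}|+|x_v+x_{u_0}|.$$
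Squaring and averaging over pairs $u,v\ne u_0$ gives $|2x_{u_0}|^2\le C(\log n)/n$. So, possibly after translating by $\pi\mathbf 1$, we have $\sum_v|x_v|^2\le C\log n$.

Now fix $u$ and condition on other coordinates satisfying $\sum_{v\ne u}|x_v|^2\le C\log n$. The unnormalized conditional density of $x_u$ is
$$\prod_{v\ne u}|\chi_{p_{uv}}(x_u+x_v)|\le\exp(-cn|x_u|^2+C\log n).$$
To bound its integral from below, average its logarithm over $|x_u|\le1/n$ and use (3.1). The factors with $|x_v|\le1$ contribute at least $-C\log n$ in total. There are $O(\log n)$ other factors, and each contributes at least $-C\log n$. By Jensen's inequality, the integral is at least $e^{-C\log^2n}$.

For large $C_1$, the conditional probability of $|x_u|>C_1(\log n)/\sqrt n$ is thus at most $n^{-2}$. A union bound finishes the step.

*Step 2: $\int_B|f_w-f_0|=o(\int_B|f_0|)$.* On $B$, Taylor expansion gives
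$$f_w(x)=f_0(x)\exp\big(i\langle b,x\rangle-M(x)+o(1)\big),$$
where
$$b_u=\sum_v(p_{uv}-p),\qquad M(x)=\frac12\sum_{u<v}c_{uv}(x_u+x_v)^2,\qquad c_e=p_e(1-p_e)-pq.$$
The remainder is $O(\|w\|_1n^{-3/2}\log^3n)$, which is $o(1)$ by (3.2).

Since $w$ has zero row sums, both $b_u$ and $\sum_vc_{uv}$ are $O(s_u)$. Also $c_e=O(|w_e|)$. By (3.2), $\|b\|^2=o(n)$, and the matrix of $M$ satisfies $\|M\|_F^2=o(n)$.

For $0\le t\le2$, let $\nu_t$ be the probability measure on $B$ proportional to $e^{-tM}|f_0|$. It is even, and by (3.1) its potential has Hessian at least $cn$ times the identity. By Brascamp–Lieb,
$$\nu_t(\langle b,x\rangle^2)=o(1),\qquad\operatorname{Var}_{\nu_t}M\le\frac Cn\,\nu_t(\|\nabla M\|^2)\le\frac{C\|M\|_F^2}{n^2}=o(1).$$
As $\nu_0$ is exchangeable,
$$\nu_0(M)=\tfrac12\nu_0\big((x_1+x_2)^2\big)\sum_ec_e=O\Big(\frac1n\sum_us_u\Big)=o(1).$$
The function $t\mapsto\log\nu_0(e^{-tM})$ therefore has derivative $o(1)$ at $0$ and second derivative $o(1)$ on $[0,2]$. Its values at $t=1,2$ show that $e^{-M}\to1$ in $L^2(\nu_0)$. Hence $f_w/f_0\to1$ in $L^1(\nu_0)$.

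*Step 3: $\int_B|f_0|=O(\int f_0)$.* On $B$,
$$|f_0(x)|\le\prod_u\exp\big(-\tfrac12pq(n-2)x_u^2+Cnx_u^4\big).$$
Each factor integrates to at most $(1+O(1/n))\sqrt{2\pi/(pqn)}$. On the other hand, (2.5) and Stirling's formula give
$$(2\pi)^{-n}\int f_0=(1+o(1))\sqrt2\,e^{1/4}\Big[\binom{n-1}dp^dq^{n-1-d}\Big]^n=\Theta\big((2\pi pqn)^{-n/2}\big).$$
This proves Step 3 and the lemma. □

### 3.2 Proof of Lemma 2.3

Choose the sets $N_v$ uniformly and $F\sim G_{k,\bar p}$, all independently. Let $X_u=\deg_F(u)+|\{v:u\in N_v\}|$. Then $\mathbb EX_u=d$, and the event $X=d\mathbf 1$ forces $F$ to have $t$ edges. Hence
$$W=(\bar p^{\bar p}\bar q^{\bar q})^{-K}\prod_v\binom k{r_v}\cdot(2\pi)^{-k}\int f,\qquad f(x)=\mathbb Ee^{i\langle x,X-d\mathbf 1\rangle}.$$
Write $x=x^\circ+\tau\mathbf 1$ with $\sum_ux^\circ_u=0$. The covariance matrix $\Xi$ of $X$ is given by
$$\langle\Xi x,x\rangle=V\|x^\circ\|^2+4K\bar p\bar q\,\tau^2,$$
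where $V=\Theta(n)$. Thus $\det\Xi=2(k-1)\bar p\bar q\,V^{k-1}$, and we must prove
$$\int f=(2+o(1))(2\pi)^{k/2}(\det\Xi)^{-1/2}.\tag{3.3}$$

We have $f=f_F\prod_vf_v$. Here $f_F$ is the centered characteristic function of the degrees of $F$, and $f_v(x)=\mathbb Ee^{i\xi_x}$ with $\xi_x=\sum_{u\in N_v}x_u^\circ$. The function $f$ is invariant under translation by $\pi\mathbf 1$, which accounts for the factor $2$ in (3.3).

*Step 1: coarse localization.* Let $A(x)=k^{-1}\sum_{u<u'}|x_u-x_{u'}|^2$. We first show that
$$|f_v(x)|\le\exp(-c\min\{1,A(x)\}).\tag{3.4}$$
Generate $N_v$ by taking $\min\{r_v,k-r_v\}$ uniformly random disjoint pairs and choosing one element of each by a fair coin. If $r_v>k/2$, add all the unpaired elements.

Let $Z$ be the sum of $|x_u-x_{u'}|^2$ over the pairs. Averaging over the coins gives $|f_v|\le\mathbb Ee^{-cZ}\le1-c\,\mathbb E\min\{1,Z\}$. We have $\mathbb EZ=\Theta(A(x))$ and $\mathbb EZ^2\le C(\mathbb EZ+(\mathbb EZ)^2)$. By Cauchy–Schwarz,
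$$\mathbb E\min\{1,Z\}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}\ge c\min\{1,A(x)\},$$
which proves (3.4).

The region where $|f|\le e^{-2k\log n}$ is negligible in (3.3). Elsewhere, (3.4) and (3.1) give
$$A(x)\le C(k\log n)/n,\qquad\sum_{u<u'}|x_u+x_{u'}|^2\le Ck\log n.$$
By the first bound, $x$ has a real representative with $\|x^\circ\|^2\le C(k\log n)/n$. The second then gives $|2\tau|^2\le C(\log n)/k$. Up to translation by $\pi\mathbf 1$, we may therefore restrict the integral to the convex set
$$\Omega=\{\|x^\circ\|^2\le C(k\log n)/n,\ \ \tau^2\le C(\log n)/k\}.$$

*Step 2: fine localization.* For a direction $\zeta=\zeta^\circ+\tau_\zeta\mathbf 1$, we have $\mathbb E\xi_\zeta=0$ and $\mathbb E\xi_\zeta^2\ge c\|\zeta^\circ\|^2$. Hoeffding's comparison with sampling with replacement gives $\mathbb E\xi_\zeta^4\le4\|\zeta^\circ\|^4$. On $\Omega$ we have $\|x^\circ\|=o(1)$, so
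$$\partial_\zeta^2\log f_v=-\frac{\mathbb E[\xi_\zeta^2e^{i\xi_x}]}{f_v}+\Big(\frac{\mathbb E[\xi_\zeta e^{i\xi_x}]}{f_v}\Big)^2=-\mathbb E\xi_\zeta^2+o(\|\zeta^\circ\|^2).$$
Using (3.1) for $f_F$, we obtain $-\partial^2_\zeta\log|f|\ge c(n\|\zeta^\circ\|^2+k^2\tau_\zeta^2)$ on $\Omega$. Since $|f|$ is even, the sub-Gaussian bound shows that
$$B=\{x\in\Omega:\ \|x^\circ\|_\infty\le(\log n)/\sqrt n,\ |\tau|\le(\log n)/k\}$$
carries a fraction $1-o(1)$ of $\int_\Omega|f|$. It also has probability $1-o(1)$ under $N(0,\Xi^{-1})$.

*Step 3: expansion on $B$.* For $z\in\mathbb C^k$, the function $\mathbb E\exp(\sum_{u\in N_v}z_u)$ is a normalized elementary symmetric polynomial in the numbers $e^{z_u}$. If $\|z\|_\infty\le1$, these numbers lie in the open right half-plane. The Gauss–Lucas theorem, applied to the derivatives of the polynomial $T\mapsto\prod_u(T+e^{z_u})$, shows that the function does not vanish there. Its modulus is at most $e^k$.

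Apply the Borel–Carathéodory inequality on complex lines through $0$. The homogeneous term of degree $j$ in the logarithm of this function then has modulus at most $2k\|z\|_\infty^j$.

The cubic term is symmetric, so on $\{\sum_uz_u=0\}$ it is a real multiple of $\sum_uz_u^3$. The multiple is $O(1)$, as we see by taking $\lfloor k/3\rfloor$ coordinates equal to $2$, twice as many equal to $-1$, and the rest equal to $0$. On $B$, the terms of degree at least four, summed over $v$, are $O(nk\cdot n^{-2}\log^4n)=o(1)$.

For $f_F$, the fourth-order remainder on $B$ is $O(Kn^{-2}\log^4n)=o(1)$. The cubic term is a bounded, purely imaginary multiple of
$$\sum_{u<u'}(x_u+x_{u'})^3=(k-4)\sum_u(x_u^\circ)^3+6(k-2)\tau\|x^\circ\|^2+8K\tau^3,$$
and the last two terms are $o(1)$ on $B$.

Altogether, for a real number $b=O(n)$ and uniformly on $B$,
$$f(x)=\exp\Big(-\tfrac12\langle\Xi x,x\rangle+ib\sum_u(x^\circ_u)^3+o(1)\Big).$$
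Under $N(0,\Xi^{-1})$, the sum $\sum_u(x_u^\circ)^3$ has mean $0$. By Brascamp–Lieb its variance is $O(k/n^3)$. Since $b^2k/n^3=O(k/n)=o(1)$, the phase tends to $0$ in probability. Together with Steps 1 and 2, this proves (3.3). □

## References

[1] Manuscript with sections "Differential Privacy on graphs" and "The lower bound" (the source note).

[2] C. Borgs, J. Chayes, A. Smith, I. Zadik. Revealing network structure, confidentially: improved rates for node-private graphon estimation. FOCS 2018, arXiv:1810.02183. Also: Private algorithms can always be extended, arXiv:1810.12518.

[3] A. Sealfon, J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. arXiv:1905.10477.

[4] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. arXiv:2111.05320.

[5] H. Chen, J. Ding, Y. Hua, D. Steurer. Private edge density estimation for random graphs: optimal, efficient and robust. arXiv:2405.16663.

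[6] P. Gao, M. Isaev, B. D. McKay. Sandwiching random regular graphs between binomial random graphs. arXiv:1906.02886.

[7] L. Hollom, L. Lichev, A. Mond, J. Portier, Y. Wang. Monotonicity and decompositions of random regular graphs. arXiv:2505.22875.

[8] D. Gamarnik, I. Zadik. The landscape of the planted clique problem: dense subgraphs and the overlap gap property. arXiv:1904.07174. Also: H. El Cheairi, D. Gamarnik, Densest subgraphs of a dense Erdős–Rényi graph, arXiv:2212.03925.

[9] C. Butucea, Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. Bernoulli 19 (2013). Also: E. Arias-Castro, N. Verzelen, Community detection in dense random networks, Ann. Statist. 42 (2014).

[10] B. D. McKay, N. C. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. European J. Combin. 11 (1990). The form (2.5) is equation (1.1) in A. Liebenau, N. Wormald, arXiv:1702.08373.

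[11] B. Efron. Increasing properties of Pólya frequency functions. Ann. Math. Statist. 36 (1965).

[12] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22 (1976).
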